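# Limits of Explicit Solvability for Optimal Execution Quotes under Markov Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2026) gives explicit optimal limit-order quotes under four execution criteria when the drift signal is frozen. We determine how far such formulas extend to signals that move randomly. A function is called explicit if it is built by finitely many algebraic operations, integrations and solutions of linear differential equations. Under the two risk-neutral criteria, the quotes for a finite-state Markov signal are explicit if and only if the drift never changes. For an Ornstein–Uhlenbeck or Brownian drift, the reduced HJB equation has no explicit solution on any open set. Under CARA utility, both conclusions hold for the value function and the last-unit quote, outside a countable set of risk aversions. There is exactly one risk aversion at which every acyclic finite-state signal can be solved explicitly. Even there, no irreducible finite-state signal with nonconstant drift can.

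**Keywords:** Optimal execution; optimal quoting; market signals; explicit solutions; impossibility theorems; differential Galois theory.

## 1 Introduction

Liquidation through limit orders owes much of its tractability to one change of variables. When fill intensities decay exponentially in the quote depth, exponentiating the reduced value function makes the Hamilton–Jacobi–Bellman (HJB) equation linear. The device appears in dynamic pricing in Gallego and van Ryzin [5] and in optimal execution in Guéant et al. [7]. Barzykin et al. [2] have recently extended it to passive market impact.

Yu [19] uses this structure to obtain explicit quotes with a signal-dependent drift under four criteria: (I) expected wealth, (II) expected wealth with a running inventory penalty, (III) CARA utility, and (IV) CARA utility with a running inventory penalty. The formulas assume a frozen or deterministic signal. Yu notes that a Markov signal adds its generator to the HJB equation, so that inserting the current signal value is no longer an exact reduction. This leaves open whether another transformation could give exact formulas.

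When the control is a trading rate, Markov signals do admit explicit solutions; see Lehalle and Neuman [11]. With limit orders, Cartea and Wang [4] solve their signal model numerically, and Passerini and Vázquez [12] use approximations. Bayraktar and Ludkovski [3] treat switching liquidity under power-law intensities. None of these works decides whether Yu's problem has a closed form. The closest impossibility result in finance that we know is due to Gerhold [6], who shows that implied volatility is not D-finite. The class excluded below is larger, since it is also closed under division and repeated exponentiation.

Our first result is a complete answer for finite-state signals in Cases I and II. At every inventory level and for all parameter values, the quotes are explicit exactly when no transition of the signal changes the drift. For Ornstein–Uhlenbeck and Brownian drifts we prove that there is no explicit local solution, whatever the terminal condition.

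In Cases III and IV the answer depends on $\rho=b\gamma/\kappa$, the risk aversion relative to the decay rate of fills. The diffusion result holds for every irrational $\rho$. For each finite chain, the classification of explicit value functions holds for all but countably many $\rho$. Exceptions do occur. At $\rho=1$ every acyclic signal is explicitly solvable, and no other $\rho$ has this property. We do not obtain a full classification on the exceptional set.

The proofs turn a hypothetical formula into an algebraic one-parameter family of solutions, and then study the poles of that family. The use of valuations and commuting derivations comes from Rosenlicht [14, 15] and Ax [1]; see also Khovanskii and Tronsgard [9]. The local expansions are those of the Painlevé test of Weiss et al. [18]. Failing that test does not exclude special explicit solutions, so most of the work lies in excluding the particular solution that the trader needs.

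Section 2 sets up the model, and Section 3 gives the reduction common to all cases. Sections 4 and 5 treat finite-state and diffusion signals, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The model and the class of explicit solutions

### 2.1 Execution with a Markov signal

We keep the dynamics of [19]:
$$
dM_t=g(s_t)\,dt+\sigma\,dW_t,\qquad dX_t=(M_t-a+b\delta_t)\,dN_t,\qquad Q_t=Q_0-N_t .
$$
Fills arrive with intensity $\lambda e^{-\kappa\delta_t}\mathbf 1_{\{Q_{t-}>0\}}$. The monetary outcome is
$$
X_T+Q_T\bigl(M_T-I(Q_T)\bigr)-\int_0^TJ(Q_t)\,dt .
$$
Cases I and II maximize its expectation, and there we set $\gamma=0$. Cases III and IV maximize its expected CARA utility with risk aversion $\gamma>0$. In Cases I and III, $J=0$.

**Assumption 2.1.** The constants satisfy $\lambda,\kappa,b>0$ and $a,\sigma\ge0$. The penalties $I,J$ are nonnegative and vanish at $0$. Admissible quotes are bounded and predictable. The signal is an observed Markov process with generator $L$, independent of $W$ and with no jumps in common with $N$.

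No fixed bound is imposed on the quotes. This corresponds to the interior admissibility condition of [19]. Put $\tau=T-t$, $\rho=b\gamma/\kappa$ and
$$
A_q(s)=\frac\kappa b\Bigl(g(s)q-\tfrac12\gamma\sigma^2q^2-J(q)\Bigr),\qquad C=\lambda e^{-\kappa a/b}(1+\rho)^{-1-1/\rho}.
$$
Expressions in $\rho$ are understood as limits at $\rho=0$.

Write the certainty equivalent as $x+qM+(b/\kappa)h_q(\tau,s)$. The maximization over quotes is the one in [19, Section 3]. Adding the generator of the signal gives $h_0=0$ and
$$
\partial_\tau h_q=A_q+Ce^{h_{q-1}-h_q}+\mathcal Hh_q,\qquad h_q(0,\cdot)=-\frac\kappa b\,qI(q). \tag{2.1}
$$
Here $\mathcal Hh=Lh$ if $\rho=0$, and $\mathcal Hh=-\rho^{-1}e^{\rho h}Le^{-\rho h}$ if $\rho>0$. The maximizing quote is
$$
\delta^*(\tau,s,q)=\frac ab+\frac1\kappa\Bigl(\frac{\log(1+\rho)}\rho+h_q-h_{q-1}\Bigr). \tag{2.2}
$$

**Proposition 2.2 (Verification for finite-state signals).** *For a finite-state signal, (2.1) has a unique solution, real-analytic on a neighbourhood of $[0,\infty)$. It gives the value function, and (2.2) is optimal.*

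*Proof.* We have $\mathcal Hh\ge0$ at a state minimizing $h$, and $\mathcal Hh\le0$ at a state maximizing it. The first inequality bounds $h_q$ from below on bounded time intervals. By induction on $q$, the exponential term is then bounded, and the second inequality bounds $h_q$ from above. So the local analytic solution is global, and (2.2) is bounded on $[0,T]$.

Apply Itô's formula to the candidate value, with accumulated running costs deducted from cash. The drift is nonpositive for every admissible quote and vanishes under (2.2). The local martingale terms are martingales, because $h_q$ and all intensities are bounded, there are at most $Q_0$ fills, and $\sup_{t\le T}|M_t|$ has all exponential moments. Taking expectations proves the claim. ∎

### 2.2 Explicit functions

The independent variable is $\tau$ for a finite-state signal, and the pair $(\tau,s)$ for a diffusion. We write $\partial$ for any of the corresponding derivatives. Let $\mathcal M$ be the field of meromorphic functions on a connected complex neighbourhood of a real point with $\tau>0$. The neighbourhood may be shrunk whenever needed.

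**Definition 2.3 (Explicit functions).** A finite family of functions is *explicit* if, on some such neighbourhood, it lies in the last field of a chain $\mathbb C=K_0\subset\dots\subset K_r\subset\mathcal M$. Each $K_{i+1}$ must be either a finite algebraic extension of $K_i$, or generated over $K_i$ by the entries of an invertible matrix $Y$ such that every $(\partial Y)Y^{-1}$ has entries in $K_i$.

These are Umemura's classical functions [17] without the step that adjoins abelian functions. The class contains all elementary, Liouvillian and D-finite functions. It also contains any Bessel, Airy or hypergeometric function of an explicit argument. In particular it contains the frozen-signal formulas of [19]. It is not closed under infinite summation or functional inversion, and we claim nothing about such representations or about general integrals depending on a parameter.

We work mostly with the last unit of inventory. Set
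$$
A=A_1,\qquad h=h_1,\qquad y=Ce^{-h},\qquad y_0=Ce^{\kappa I(1)/b}.
$$
Then $(1+\rho)y$ is the optimal fill intensity, and $y=y_0$ at $\tau=0$ in every state.

**Lemma 2.4 (Reduction to one unit).** *If $h_q$ is explicit for some $q\ge1$, so is $y$. In Cases I and II, the same holds if $\delta^*(\cdot,\cdot,q)$ is explicit for some $q\ge1$.*

*Proof.* Solving (2.1) for $h_{q-1}$ gives the first claim by induction. For the second, let $\Delta_q=h_q-h_{q-1}$. When $\rho=0$ and $q\geq2$, subtracting consecutive equations gives
$$
Ce^{-\Delta_{q-1}}=Ce^{-\Delta_q}+A_q-A_{q-1}-(\partial_\tau-L)\Delta_q .
$$
So $\Delta_{q-1}$ is explicit whenever $\Delta_q$ is. ∎

## 3 A common one-parameter structure

Let $\Omega$ be an algebraic closure of $\mathcal M$. The derivatives extend uniquely to $\Omega$, and their common constants remain $\mathbb C$. A bar denotes algebraic closure in $\Omega$.

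We use three facts from Picard–Vessiot theory [10, Chapter VI], [13, Chapter 1 and Appendix D]. Suppose that $E=K(Y)\subset\Omega$ is a matrix extension as in Definition 2.3, and that $K\supset\mathbb C$ is algebraically closed.

- The differential Galois group is a connected linear algebraic group with fixed field $K$.
- For a closed subgroup $H$, the extension $E/E^H$ is Picard–Vessiot with group $H$.
- If $H\cong\mathbb G_a$ or $H\cong\mathbb G_m$, then $E=E^H(\theta)$ with $\theta$ transcendental and, respectively, all $\partial\theta$ or all $\partial\theta/\theta$ in $E^H$.

**Lemma 3.1 (Reduction to one parameter).** *Let $K\subset\mathcal M$ be a differential field containing $\mathbb C$, and let $f$ be an explicit family that is not algebraic over $K$. Then there are an algebraically closed differential field $k$, with $K\subset k\subset\Omega$, and an element $\theta\in\Omega\setminus k$ such that:*

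1. *either all $\partial\theta$ lie in $k$ (the additive case), or all $\partial\theta/\theta$ lie in $k$ (the multiplicative case);*
2. *the family $f$ lies in $F:=\overline{k(\theta)}$ but not in $k$.*

*Proof.* Take the least $i$ with $f\subset\overline{KK_{i+1}}$, and put $K'=\overline{KK_i}$. This step of the chain is a matrix extension; let $E=K'(Y)$. Some member $f_1$ of the family is outside $K'$, so its minimal polynomial over $E$ has a coefficient $e\notin K'$.

A connected complex linear algebraic group is generated by its closed subgroups isomorphic to $\mathbb G_a$ or $\mathbb G_m$. Indeed, it is the union of its Borel subgroups, each of which is the product of a torus and a unipotent group [16, Chapter 6]. Hence some such subgroup $H$ moves $e$.

Write $E=E^H(\theta)$ and take $k=\overline{E^H}$. If $f_1\in k$, then $e\in E\cap k=E^H$, a contradiction. ∎

A *place* is a $k$-embedding of $F$ into the Puiseux series over $k$ in a local parameter $u$. It is *fixed* if $u=1/\theta$, or if $u=\theta$ in the multiplicative case. The other places have $u=\theta-\theta_0$ with $\theta_0\in k$ and are called *movable*. We write $v$ for the order in $u$, and the symbols $O$ and $o$ refer to this order. Derivatives act term by term.

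Let $D$ be the derivation of $F$ over $k$ with $D\theta=1$ in the additive case and $D\theta=\theta$ in the multiplicative case. The following properties will be used throughout.

**(P1)** Every element of $F\setminus k$ has a zero and a pole, being a nonconstant function on a curve over $k$.

**(P2)** $D$ commutes with every $\partial$, because the commutator vanishes on $k(\theta)$.

**(P3)** At a fixed place, neither $\partial$ nor $D$ lowers the order. If $f$ has leading term $c\theta^d$, then $Df/f=d+o(1)$ in the multiplicative case, and $Df/f=d/\theta+o(1/\theta)$ in the additive case.

**(P4)** At a movable place, $\partial u\in\omega_\partial+ku$, where the $\omega_\partial\in k$ are not all zero. Otherwise $\theta-\theta_0$ or $\theta/\theta_0$ would be a constant.

With one variable we write $'$ for $\partial_\tau$ and $\omega$ for $\omega_\tau$. Then (P4) gives $f'/f=\omega v(f)/u+o(1/u)$. In particular, $v(f')<-1$ if $f$ has a pole, and $f'=o(1/u)$ if it does not.

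**Lemma 3.2 (Bernoulli equations with a common pole).** *Let nonzero $y_i\in F$ satisfy $y_i'=-y_i^2-\alpha_iy_i$, and fix a movable place.*

1. *If $\alpha_i$ has no pole, then either $v(y_i)=0$ or $y_i=\omega/u+o(1/u)$.*
2. *Suppose that all $\alpha_i\in k$ and all $y_i$ have a pole. Put $z_i=y_i+\alpha_i/2$ and $\beta_i=\alpha_i^2/4+\alpha_i'/2$. Then*
$$
z_i-z_j=\frac{\beta_i-\beta_j}{3\omega}\,u+o(u).
$$

*Proof.* The first claim follows by comparing leading terms in $y_i'/y_i=-y_i-\alpha_i$.

For the second, $z_i'=-z_i^2+\beta_i$. So $\zeta=z_i-z_j$ satisfies $\zeta'+(z_i+z_j)\zeta=\beta_i-\beta_j$. If $\zeta=0$, the claim holds. Otherwise $\zeta$ has a leading term $cu^r$ with $r>-1$, and the left side has leading term $(r+2)\omega cu^{r-1}$. The right side lies in $k$, so $r=1$ and $3\omega c=\beta_i-\beta_j$. ∎

## 4 Explicit solvability under finite-state signals

Subscripts on $A$, $h$ and $y$ now denote signal states, except that $q$ still denotes inventory. Products of vectors are componentwise. An *edge* is a pair $i\ne j$ with $L_{ij}>0$. The signal is *frozen* if $g(i)=g(j)$, or equivalently $A_i=A_j$, on every edge. A frozen signal is solved by the formulas of [19].

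By Proposition 2.2, a polynomial identity among $h$, $y$, powers of $y$ and their derivatives that holds in $\mathcal M$ continues analytically to $\tau=0$. This is how the terminal condition enters the proofs.

### 4.1 Cases I and II

**Theorem 4.1 (Classification without risk aversion).** *In Cases I and II, for every finite-state signal and every $q\ge1$, the family of optimal quotes $(\delta^*(\cdot,i,q))_i$ is explicit if and only if the signal is frozen.*

*Proof.* Suppose that the quotes are explicit and the signal is not frozen. Restrict to a connected component of the undirected transition graph that contains an edge with $A_i\ne A_j$. With $\alpha=A+Lh$, equation (2.1) gives
$$
y'/y=-y-\alpha,\qquad \alpha'=-L(y'/y)=L(y+\alpha). \tag{4.1}
$$
The vector $y$ is explicit by Lemma 2.4. It is nonconstant, since $y_i'(0)=-y_0(y_0+A_i)$. Apply Lemma 3.1 to $y$ with $K=\mathbb C$. By (4.1), $\alpha$ also lies in $F$.

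*Step 1: movable places.* Here $\alpha'=O(1/u)$, so $\alpha$ has no pole. Hence $\alpha'=o(1/u)$, and (4.1) gives $Lv(y)=0$. By Lemma 3.2, the entries of $v(y)$ belong to $\{0,-1\}$. A harmonic vector with at most two values is constant along edges, because every state is a maximum or a minimum. So either all $y_i$ have order $0$, or all have a pole.

*Step 2: $\alpha$ lies in $k$.* By (P2) and (4.1), the vector $c=D\alpha+L(Dy/y)$ has derivative zero, so its entries are complex numbers.

In the multiplicative case, (P3) shows that $D\alpha$, and hence $\alpha$, has no pole at a fixed place. By Step 1 and (P1), $\alpha$ lies in $k$.

In the additive case, $D(\alpha-c\theta)=O(1/\theta)$ at fixed places. So $\alpha-c\theta$ has no poles and lies in $k$. If $c_i\ne0$, then $y_i=-\alpha_i-y_i'/y_i$ has a pole at every fixed place. By Step 1 it then has no zero anywhere, contradicting (P1). Hence $c=0$.

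*Step 3: the common pole.* By Step 2 and (4.1), $y$ has no pole at a fixed place. Since $y$ does not lie in $k$, there is a movable place at which all $y_i$ have a pole. In the notation of Lemma 3.2,
$$
\alpha'-\tfrac12L\alpha=Lz=\frac{u}{3\omega}L\beta+o(u).
$$
The left side lies in $k$. Therefore
$$
\alpha'=\tfrac12L\alpha,\qquad L\beta=0. \tag{4.2}
$$

*Step 4: the terminal condition.* At $\tau=0$ we have $\alpha=A$, and (4.1) gives $\alpha'=LA$. Comparison with (4.2) yields $LA=0$. The linear equation in (4.2) then forces $\alpha\equiv A$, so $L\beta=0$ becomes $L(A^2)=0$. Thus, for every $i$,
$$
\sum_{j\ne i}L_{ij}(A_j-A_i)^2=L(A^2)_i-2A_i(LA)_i=0 .
$$
So the signal is frozen, a contradiction. ∎

Financially, the last sum is proportional to the instantaneous variance of the drift. Formulas are therefore impossible even for a martingale drift that moves, although its current value is an unbiased forecast.

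### 4.2 Cases III and IV

For $\rho>0$, equation (2.1) at $q=1$ reads
$$
h_i'=-\frac{y_i'}{y_i}=y_i+\alpha_i,\qquad \alpha_i=A_i-\frac1\rho\sum_jL_{ij}R_{ij},\qquad R_{ij}=\Bigl(\frac{y_j}{y_i}\Bigr)^\rho. \tag{4.3}
$$
Call $\ell$ a *partial exit rate* if $\ell=\sum_{j\in S}L_{ij}>0$ for some state $i$ and some set $S$ of other states.

**Theorem 4.2 (Classification for generic risk aversion).** *Suppose that $\rho$ is irrational and that $\ell/(\rho y_0)$ is not an algebraic integer for any partial exit rate $\ell$. Then $y$ is explicit if and only if the signal is frozen. The same holds for $h_q$, for each $q\ge1$.*

The proof, in Appendix A.1, again reduces to Lemma 3.2. Note that
$$
\rho y_0=\lambda e^{\kappa(I(1)-a)/b}\rho(1+\rho)^{-1-1/\rho}
$$
is strictly increasing in $I(1)$. It is also strictly increasing in $\rho$, with logarithmic derivative $\rho^{-2}\log(1+\rho)$. With the other parameters fixed, the hypotheses therefore exclude only countably many $\gamma$.

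### 4.3 The exceptional risk aversion

A signal is *acyclic* if its directed transition graph has no cycle. This describes a forecast that passes through finitely many stages at random times and then settles.

**Theorem 4.3 (The case $\gamma=\kappa/b$).** *Let $\rho=1$.*

1. *For every acyclic signal, all value functions and all optimal quotes are explicit.*
2. *If $g$ is nonconstant on some closed communicating class, then $y$ is not explicit.*

*Proof.* For the first claim, put $V_i=e^{-h_q(\cdot,i)}$ and $p_i=Ce^{h_{q-1}(\cdot,i)}$. Then (2.1) becomes
$$
V_i'=-p_iV_i^2+\bigl(L_{ii}-A_q(i)\bigr)V_i+\sum_{j\ne i}L_{ij}V_j .
$$
Proceed by induction on $q$, and treat each state after its successors. Each equation is then a Riccati equation with explicit coefficients. The substitution $V_i=\varphi'/(p_i\varphi)$ makes it linear.

For the second claim, restrict to the closed class, where
$$
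y_i'+y_i^2=-A_iy_i+(Ly)_i. \tag{4.4}
$$
Suppose that $y$ is explicit. It is nonconstant, so Lemma 3.1 applies with $K=\mathbb C$. Consider any place where $y$ has a pole, and a component of least order $r<0$. In (4.4), its square must be cancelled by its derivative. So the place is movable and $r=-1$.

Thus $y_j'+y_j^2=O(1/u)$ for every $j$. Each $y_j$ therefore either has no pole or equals $\omega/u+o(1/u)$. If $y_j$ has no pole, the coefficient of $1/u$ in (4.4) shows that no edge leads from $j$ to a state with a pole. By irreducibility, all components have a pole.

Consequently $\zeta=y_i-y_j$ satisfies
$$
\zeta'+(y_i+y_j)\zeta=(A_j-A_i)\omega/u+o(1/u).
$$
Comparing leading terms as in Lemma 3.2 gives $\zeta=(A_j-A_i)/2+o(1)$. Hence $\zeta$ has no poles at all and lies in $k$. Since $y$ does have a pole, $\zeta=(A_j-A_i)/2$. But $\zeta(0)=0$, so $g$ is constant on the class, a contradiction. ∎

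The simplest acyclic example is an *expiring signal*. It has two states with $g(1)\ne g(2)$. State 1 jumps to state 2 at rate $\nu>0$, and state 2 is absorbing. At $\rho=1$ its solution is $y_1=\varphi'/\varphi$, where $y_2$ is the frozen solution and
$$
\varphi''+(A_1+\nu)\varphi'=\nu y_2\varphi,\qquad \varphi(0)=1,\quad\varphi'(0)=y_0 .
$$
For $A_2=0$ we have $y_2=1/(\tau+1/y_0)$, and this equation is of confluent hypergeometric type.

**Theorem 4.4 (Uniqueness of the exception).** *Fix an expiring signal and $\rho>0$ with $\rho\ne1$. Then $y$ is explicit for at most countably many terminal penalties $I(1)$, and for at most finitely many if $\rho$ is rational. Hence $\gamma=\kappa/b$ is the only $\gamma\ge0$ at which every acyclic problem is explicitly solvable.*

The proof is in Appendix A.2.

**Remark 4.5 (Exceptional penalties occur).** Take $\rho=\frac12$, $A_1=-4\nu$, $A_2=8\nu$ and $y_0=\nu$. With $E=3e^{4\nu\tau}$, the solution is
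$$
y_1=2\nu\,\frac{E-1}{E+1},\qquad y_2=\frac{8\nu}{E^2-1}.
$$
Indeed, $y_2$ is the frozen solution and $R_{12}=2/(E-1)$. Both $-y_1'/y_1$ and $y_1+\alpha_1$ then equal $-8\nu E/(E^2-1)$. So "finitely many" cannot be replaced by "no" in Theorem 4.4.

## 5 Explicit solvability under diffusion signals

Let $g$ be affine and nonconstant. Let the signal be one-dimensional, with affine drift and constant nonzero volatility. After rescaling,
$$
ds_t=m(s_t)\,dt+\sqrt2\,dZ_t,
$$
where $m$ is affine with slope $m'$ and $Z$ is a Brownian motion. This covers Ornstein–Uhlenbeck and Brownian signals. With $w=1/y$, equation (2.1) at $q=1$ is
$$
h_\tau=A+\frac1w+mh_s+h_{ss}-\rho h_s^2,\qquad h_\tau=\frac{w_\tau}w,\quad h_s=\frac{w_s}w. \tag{5.1}
$$
The drift is now unbounded, but we need no verification theorem because the result covers all local solutions.

**Theorem 5.1 (No explicit local solution).** *If $\rho=0$ or $\rho$ is irrational, then (5.1) has no explicit solution. Hence no classical solution of the differential equations in (2.1), on any open set, has an explicit component $h_q$ with $q\ge1$. In Cases I and II, none of its quotes is explicit either.*

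We will show that an explicit solution generates a polynomial family of solutions. The next proposition, proved in Appendix A.3, rules such families out. In it, $\xi$ is an indeterminate with $\partial_\tau\xi=\partial_s\xi=0$.

**Proposition 5.2 (No polynomial family).** *Let $\rho\ge0$ with $\rho\ne\frac12$. Equation (5.1) has no solution of the form*
$$
w=w_*\,\xi^l\prod_{j=1}^N(\xi-\xi_j)^2,
$$
*where $N\ge1$, $l\in\mathbb Z$, $w_*\in\Omega$ is nonzero, and the $\xi_j\in\Omega$ are distinct and nonzero.*

Let $\Omega_0=\ker\partial_s\subset\Omega$. This field is algebraically closed and stable under $\partial_\tau$. If $f\ne0$ is algebraic over $\Omega_0(s)$, its Puiseux expansions in $1/s$ satisfy
$$
f_\tau/f=O(1),\qquad f_s/f=O(1/s),\qquad f_{ss}/f=O(1/s^2). \tag{5.2}
$$

*Proof of Theorem 5.1.* By Lemma 2.4, only the first assertion needs proof. Suppose that $w$ is explicit. The hypothesis on $\rho$ gives $r+\rho r^2\ne0$ for every nonzero rational $r$.

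*Step 1: $w$ is not algebraic over $\Omega_0(s)$.* Suppose it is. By (5.1) and (5.2), $1/w=-A+O(1)$ at infinity, so $w$ vanishes there. If $w$ had order $r<0$ at some $s_0\in\Omega_0$, then $h_{ss}-\rho h_s^2$ would have leading term $-(r+\rho r^2)(s-s_0)^{-2}$. No other term of (5.1) could cancel it. So $w$ has no poles and vanishes at infinity, which is impossible.

We may thus apply Lemma 3.1 to $w$ with $K=\mathbb C(\tau,s)$.

*Step 2: expansions at movable places.* Let $r=v(w)$, and write formally
$$
h=\eta_0+r\log u+\sum_{e>0}\eta_eu^e,
$$
where $\partial\eta_0\in k$ and $\eta_e\in k$ for $e>0$. We determine $r$ and show that only integer exponents occur. If there is a non-integer exponent, let $e$ be the least one.

Suppose first that $\omega_s\ne0$. If $r\ne0$, the term $-(r+\rho r^2)\omega_s^2u^{-2}$ in (5.1) must be cancelled by $1/w$. So either $r=0$, or $r=2$ and $1/w$ has leading term $(2+4\rho)\omega_s^2u^{-2}$. In these two cases the coefficient of $u^{e-2}$ gives, respectively,
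$$
e(e-1)=0,\qquad e(e-1)-4\rho e-(2+4\rho)=(e+1)(e-2-4\rho)=0 .
$$
Neither equation has a rational non-integer root.

Suppose next that $\omega_s=0$. Then $\omega_\tau\ne0$, and $\partial_s$ does not lower exponents. So either $r=0$, or $r=1$ and $1/w$ has leading term $\omega_\tau/u$. The coefficient of $u^{e-1}$ gives $e+r=0$, which is impossible.

*Step 3: $w$ is a Laurent polynomial.* By Step 2, the extension $k(\theta,w)/k(\theta)$ is unramified outside $\theta=\infty$ in the additive case, and outside $\theta=0,\infty$ in the multiplicative case. By the Riemann–Hurwitz formula, it is trivial in the first case and generated by a root of $\theta$ in the second. Replacing $\theta$ by that root, we have $w\in k(\theta)$.

Since $w$ has no movable pole, it is a Laurent polynomial in $\theta$, and a polynomial in the additive case. By (5.1) and (P3), $1/w$ has no fixed pole. So $w$ has a movable zero by (P1).

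*Step 4: every movable zero is double.* Otherwise some zero has $\omega_s=0$. Replace $\theta$ by $\theta-\theta_0$ or $\theta/\theta_0$, so that the local parameter is $u=\theta$ or $u=\theta-1$. Then $u_s=0$, and $u_\tau$ equals $\omega$ or $\omega(1+u)$ for some nonzero $\omega\in\Omega_0\cap k$.

Insert $w=\sum_{j\ge1}w_ju^j$ into the following form of (5.1):
$$
w_\tau=1+Aw+mw_s+w_{ss}-(1+\rho)w_s^2/w .
$$
We get $w_1=1/\omega$. We claim that $w_j\in\Omega_0[s]$ has degree exactly $j-1$. If this holds up to index $j$, the coefficient of $u^j$ in $w_s^2/w$ has degree at most $j-3$. Hence
$$
(j+1)\omega\,w_{j+1}=Aw_j+(\text{a polynomial of degree at most }j-1),
$$
which proves the claim. But the $w_j$ are complex linear combinations of the finitely many coefficients of a Laurent polynomial. They span a finite-dimensional space, so their degrees are bounded. This is a contradiction.

*Step 5: the family.* Substitute $\theta\mapsto\theta+\xi$ in the additive case, and $\theta\mapsto\xi\theta$ in the multiplicative case. This embeds $k(\theta)$ in $\Omega(\xi)$ and commutes with both derivatives. A movable zero $\theta_j$ becomes the nonzero root $\xi_j=\theta_j-\theta$ or $\xi_j=\theta_j/\theta$. The image of $w$ is therefore a solution of the form excluded by Proposition 5.2. ∎

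## 6 Conclusion

Among finite-state Markov signals, the risk-neutral formulas of [19] already cover every explicitly solvable case. Ornstein–Uhlenbeck and Brownian drifts add no further cases. The same limits hold under CARA utility for all but countably many risk aversions. At $\gamma=\kappa/b$, and only there, explicit solvability extends to all acyclic signals.

We have not classified general finite chains outside the hypotheses of Theorems 4.1–4.3, nor diffusion signals with positive rational $\rho$. Remark 4.5 shows that a full classification must allow for isolated solvable examples.

## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 4.2

By Lemma 2.4, it suffices to obtain a contradiction when $y$ is explicit and some edge $(1,2)$ has $A_1\ne A_2$. Restrict to the connected component of this edge. The ratio $Z=y_2/y_1$ is nonconstant, since $Z'(0)=A_1-A_2$. Below, $R_{ij}$ is considered only on edges.

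*Step 1: a differential field $K$, with $\mathbb C\subset K\subset\Omega$, that contains $h'$ also contains $y$ and $R$.* All $y_i$ and $R_{ij}$ have logarithmic derivatives in $K$. Such elements are linearly independent over $K$ when they lie in distinct classes modulo $K^*$. To see this, take a shortest relation, divide by one term and differentiate. This shortens the relation unless all ratios of its terms are constants.

By (4.3), $y_i-\rho^{-1}\sum_{j\ne i}L_{ij}R_{ij}\in K$. So the terms in any class other than $K^*$ sum to zero. At $\tau=0$, such a sum equals $y_0$, $-\ell/\rho$ or $y_0-\ell/\rho$ for a partial exit rate $\ell$. None of these vanishes, because $\ell/(\rho y_0)\ne1$. Hence all terms lie in $K$.

In particular $h'$ is nonconstant. Apply Lemma 3.1 to $h'$ over $\mathbb C$. Then $y$ and $R$ lie in $F$, while $h'$ does not lie in $k$.

*Step 2: ratios are monomials.* On an edge put $P=y_j/y_i$ and $R=R_{ij}$, so that $R'/R=\rho P'/P$. At a movable place this gives $v(R)=\rho v(P)$, so both orders vanish.

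By (P2), $c=DR/R-\rho\,DP/P$ is constant. Let $d_R,d_P\in\mathbb Q$ be the exponents of $\theta$ in the leading terms at a fixed place. By (P3), $d_R-\rho d_P$ equals $c$ in the multiplicative case and $0$ in the additive case. Since $\rho$ is irrational, the exponents are the same at all fixed places, and they vanish in the additive case.

By (P1), $R\in k\theta^{d_R}$ and $P\in k\theta^{d_P}$. In the multiplicative case, replace $\theta$ by a root so that all exponents are integers.

*Step 3: the form of $y$.* We have $Z'/Z\in k$ and
$$
y_1(1-Z)=Z'/Z-\alpha_1+\alpha_2 .
$$
In the additive case this puts $y$, and hence $h'$, in $k$. So we are in the multiplicative case. Each $\alpha_i$ is a Laurent polynomial in $\theta$, and each $y_i$ lies in $k(\theta)$. If some $R_{ij}$ has a nonzero exponent, invert $\theta$ if necessary so that some exponent is positive.

By Lemma 3.2, $y_i$ has no movable zeros. Since the ratios are monomials,
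$$
y_i=c_i\theta^{e_i}\Big/\prod_r(1-\theta_r/\theta),\qquad c_i,\theta_r\in k^*,
$$
with the same product for all $i$. The product is nonempty, since otherwise $h'$ would lie in $k$.

At each $\theta_r$, all $y_i$ have the same leading term, so $Z$ takes the value $1$ there. Thus $Z=(\theta/\theta_r)^d$ for every $r$, and $d\ne0$ because $Z$ is nonconstant.

*Step 4: $\alpha$ lies in $k$.* Otherwise, for some $i$, the largest exponent among the $R_{ij}$ is positive. Let it be attained for $j\in S$. The sum $\sum_{j\in S}L_{ij}R_{ij}$ is nonzero, being positive at $\tau=0$. Since $y_i+\alpha_i=-y_i'/y_i$ has no pole at $\theta=\infty$, this sum equals $\rho c_i\theta^{e_i}$. Hence
$$
\frac1{\rho y_i}\sum_{j\in S}L_{ij}R_{ij}=\prod_r(1-\theta_r/\theta).
$$
By Step 3, the right side is integral over $\mathbb Z[Z,Z^{-1}]$. So the left side satisfies a monic polynomial identity with coefficients in that ring. At $\tau=0$ we have $Z=1$, and the identity makes $\ell/(\rho y_0)$ an algebraic integer. This contradicts the hypothesis.

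*Step 5: conclusion.* Lemma 3.2 now applies at a common pole. The element $z_1-z_2=Z'/Z-(\alpha_1-\alpha_2)/2$ lies in $k$ and vanishes at that place, so it is zero. But its value at $\tau=0$ is $(A_1-A_2)/2\ne0$. ∎

### A.2 Proof of Theorem 4.4

Irrational $\rho$ is covered by Theorem 4.2, and $\gamma=0$ by Theorem 4.1. Let $\rho=m/n$ with positive integers $m\ne n$. Put $z=y_1^{1/n}$, $V=z^m$, $f=\nu y_2^\rho$ and $B=\rho A_1+\nu$. Then (4.3) becomes
$$
V'=f-BV-\rho z^{m+n},\qquad y_2'=-y_2^2-A_2y_2. \tag{A.1}
$$
Discard the penalty, if there is one, for which $y_0=-A_2$. Then $y_2$ is nonconstant.

*Step 1: if $y_1$ is explicit, it is algebraic over $\mathbb C(y_2)$.* Otherwise apply Lemma 3.1 with $K=\mathbb C(y_2)$. Then $f\in k$, $F=\overline{k(z)}$ and $DV\ne0$.

The field $k(z)$ is differential, so every automorphism of $F$ over it commutes with $\partial_\tau$. Such an automorphism changes $\theta$ only by an additive or multiplicative constant, according to the case. It therefore commutes with $D$. Hence $DV\in k(z)$.

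Moreover, $DV$ has no pole where $z$ has none. At fixed places this is (P3). At movable places, (A.1) shows that $V'$ has no pole, so $V\in k+O(u)$ and $DV=O(1)$. Thus $DV=\sum_jc_jz^j$ is a nonzero polynomial over $k$.

Applying $D$ to (A.1) gives $(DV)'=-(B+(1+\rho)z^n)DV$. The coefficient of $z^j$, for $j\in\mathbb Z$, yields
$$
c_j'+\Bigl(1-\frac jm\Bigr)Bc_j+\Bigl(1+\frac jm\Bigr)fc_{j+m}+\frac{m+2n-j}n\,c_{j-n}=0 .
$$
Taking $j=n+\deg DV$ gives $\deg DV=m+n$. The indices $m+n<j<m+2n$ and $-m<j<0$ then show that only $c_0,c_m,c_{m+n}$ can be nonzero. Since $m\ne n$, the indices $j=n,m,0,m+n$ give
$$
c_0=-\frac{fc_{m+n}}\rho,\qquad c_m'=0,\qquad c_0'+Bc_0+fc_m=0,\qquad c_{m+n}'=\frac B\rho c_{m+n}-c_m .
$$
Put $t=c_m/c_{m+n}$. Using $f'/f=-\rho(y_2+A_2)$, we obtain
$$
t'=t^2-\frac B\rho t,\qquad t=-\frac\rho{1+\rho}\,y_2+\text{constant}.
$$
Substitute the second identity into the first. As $y_2$ is transcendental over $\mathbb C$, we may compare coefficients of $y_2^2$. This gives $\rho/(1+\rho)=\rho^2/(1+\rho)^2$, which is false.

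*Step 2: algebraic solutions occur for only finitely many penalties.* In the coordinates $z_i=y_i^{1/n}$, system (A.1) is a rational planar vector field that does not depend on $I(1)$. If $y_1$ is algebraic over $\mathbb C(y_2)$, the trajectory lies on an irreducible invariant algebraic curve through $(y_0^{1/n},y_0^{1/n})$. This curve is not the diagonal, because $A_1\ne A_2$. Infinitely many such penalties would therefore give infinitely many such curves.

The Darboux–Jouanolou theorem [8] states that a planar polynomial vector field with infinitely many irreducible invariant algebraic curves has a nonconstant rational first integral. Clearing denominators, we obtain such an integral $\Phi(z_1,z_2)$.

In the variables $w_i=1/y_i$, the vector field is $\mathcal D_0+\mathcal D_1$, where
$$
\mathcal D_0=\partial_{w_1}+\partial_{w_2},\qquad \mathcal D_1=\frac1\rho\bigl(Bw_1-\nu w_1^{1+\rho}w_2^{-\rho}\bigr)\partial_{w_1}+A_2w_2\partial_{w_2}.
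$$
Expand $\Phi=\sum_e\Phi_e$ into algebraic functions homogeneous of degree $e$ in $(w_1,w_2)$, with $e\in\frac1n\mathbb Z$ bounded below. Then $\mathcal D_0\Phi_{e+1}=-\mathcal D_1\Phi_e$ for all $e$.

Take the least $e$ for which $\Phi_e$ is nonconstant. Then $\mathcal D_0\Phi_e=0$, so $\Phi_e=c(w_1-w_2)^e$ with $ce\ne0$. On the line $(w_1,w_2)=(x+1,x)$,
$$
\frac d{dx}\Phi_{e+1}=\frac{ce\nu}\rho(x+1)^{1+\rho}x^{-\rho}+(\text{an affine function of }x).
$$
At infinity, the coefficient of $1/x$ on the right is $ce\nu(1+\rho)/2\ne0$. The derivative of a Puiseux series has no such term, a contradiction. ∎

### A.3 Proof of Proposition 5.2

Put $\mu=1+2\rho$, $c=1+4\rho$ and $S=A/2+m'$. The function $S$ is affine and nonconstant. Suppose that a family exists, and write
$$
w=\frac{\psi^2}{2\mu},\qquad \psi=BP,\qquad P=\xi^{l/2}\prod_{j=1}^N(\xi-\xi_j),\qquad B\in\Omega .
$$
Fix a square root of each $\xi_j$ for evaluation at $\xi=\xi_j$. Equation (5.1) becomes
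$$
\psi E=\mu(1-\psi_s^2),\qquad E:=\psi_\tau-\psi_{ss}-m\psi_s-\tfrac12A\psi. \tag{A.2}
$$

*Step 1: the leading coefficient.* Replacing $\xi$ by $1/\xi$ at the outset if necessary, assume $l+2N\ne0$. The coefficient of $\xi^{l+2N}$ in (A.2) gives
$$
B\bigl(B_\tau-B_{ss}-mB_s-\tfrac12AB\bigr)=-\mu B_s^2 .
$$
If $B$ were algebraic over $\Omega_0(s)$, then (5.2) would give $A=O(1)$ at infinity. So $B$ is transcendental over $\Omega_0(s)$.

*Step 2: identities at the roots.* Evaluate (A.2) and its $\partial_s$, $\partial_\tau$ and $\partial_s^2$ derivatives at $\xi=\xi_j$. This gives, in turn,
$$
\psi_s=\varepsilon_j\in\{\pm1\},\qquad E=-2\mu\psi_{ss},\qquad \psi_{s\tau}=\varepsilon_j\psi_\tau\psi_{ss},\qquad E_s=-\mu\psi_{sss}.
$$
Inserting the definition of $E$, we find that at $\xi=\xi_j$,
$$
\psi_\tau=m\varepsilon_j-c\psi_{ss},\qquad 2\rho\varepsilon_j\psi_{sss}-c\psi_{ss}^2=S. \tag{A.3}
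$$

*Step 3: the roots move on a curve.* Let $\Lambda=\overline{\Omega_0(\xi_1,\dots,\xi_N)}$ and $d=B\partial_s$. The identity $\psi_s(\xi_j)=\varepsilon_j$ reads
$$
\varepsilon_j\xi_j^{l/2}\,d\xi_j=-\prod_{i\ne j}(\xi_j-\xi_i)^{-1}.
$$
So $d$ preserves $\Lambda$. By Lagrange interpolation,
$$
\sum_j\varepsilon_j\xi_j^{l/2+r}\,d\xi_j=0,\qquad 0\le r\le N-2 .
$$
With $e=l/2+r+1$, this says that $\sum_j\varepsilon_j\xi_j^e\in\Omega_0$ if $e\ne0$, and that $\prod_j\xi_j^{\varepsilon_j}\in\Omega_0$ if $e=0$. Every derivation of $\Lambda$ over $\Omega_0$ therefore satisfies the same $N-1$ linear relations, which are independent by Vandermonde's determinant.

Thus $\Lambda$ has transcendence degree at most one over $\Omega_0$. By Step 1, $B$ and $s$ cannot both lie in $\Lambda$.

*Step 4: $\varepsilon_j\psi_{ss}(\xi_j)$ does not depend on $j$.* Put $p_j=\varepsilon_j(d^2P)(\xi_j)$ and $r_j=\varepsilon_j(d^3P)(\xi_j)$, which lie in $\Lambda$. Differentiating $\psi=BP$ gives, at $\xi_j$,
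$$
\varepsilon_j\psi_{ss}=\frac{B_s+p_j}B,\qquad \varepsilon_j\psi_{sss}=\frac{2BB_{ss}-B_s^2+r_j}{B^2}.
$$
So (A.3) becomes
$$
2\rho(2BB_{ss}-B_s^2+r_j)-c(B_s+p_j)^2=B^2S .
$$
Suppose that $p_i\ne p_j$. Subtracting the two equations gives $B_s\in\Lambda$. Then $BB_{ss}=dB_s\in\Lambda$, and so $B^2S\in\Lambda$. Next,
$$
B^3S_s=d(B^2S)-2B_sB^2S\in\Lambda .
$$
As $S_s$ is a nonzero constant, we get $B\in\Lambda$ and then $s\in\Lambda$. This contradicts Step 3. Hence $V:=\varepsilon_j\psi_{ss}(\xi_j)$ is the same for all $j$.

*Step 5: an overdetermined system.* Put $\chi=\psi_s-V\psi$. Every derivative of $\psi$ is $\xi^{l/2}$ times a polynomial of degree at most $N$. An expression of this form that vanishes at all $\xi_j$ is an $\Omega$-multiple of $\psi$. By Step 4 and (A.3), there are $\Gamma,U\in\Omega$ with
$$
\chi_s=\Gamma\psi,\qquad \psi_\tau=f\chi+U\psi,\qquad f:=m-cV .
$$
It follows that $\chi_\tau=(f_s+U-Vf)\chi+(f\Gamma+U_s-V_\tau)\psi$.

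In (A.2) the terms in $\psi\chi$ cancel, leaving $\chi^2-\widetilde\Gamma\psi^2=1$ for some $\widetilde\Gamma\in\Omega$. The ratio $\chi/\psi$ has a pole at each $\xi_j$, so $\chi^2,\chi\psi,\psi^2$ are linearly independent over $\Omega$. Differentiate the quadratic relation in $s$ and in $\tau$, and compare coefficients. We obtain $\widetilde\Gamma=\Gamma$ and
$$
\Gamma_s=-2V\Gamma,\qquad \Gamma_\tau=-2U\Gamma,\qquad V_\tau=U_s,\qquad U=mV-m'+c(V_s-V^2). \tag{A.4}
$$
The second identity in (A.3) becomes
$$
2\rho\Gamma+4\rho V_s-\mu V^2=S. \tag{A.5}
$$

*Step 6: $V$ and $\rho\Gamma$ are algebraic over $\mathbb C(s)$.* For $\rho=0$ this is immediate from (A.5). For $\rho>0$, put $\eta=\mu/(4\rho)$, which is positive and different from $1$. Then
$$
V_s=\eta V^2-\tfrac12\Gamma+\frac S{4\rho}.
$$
Differentiating in $\tau$ and using (A.4) gives $U_{ss}-2\eta VU_s-\Gamma U=0$. Eliminate $s$-derivatives by means of the formulas for $V_s$ and $\Gamma_s$. This equation and its $s$-derivative become polynomial relations $G=\widehat G=0$ in $V,\Gamma$, with coefficients in $\mathbb C[s]$.

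Give $s,V,\Gamma$ the weights $0,1,2$. The part of $\partial_s$ that raises weight is the derivation $\partial_0$ with $\partial_0V=\eta V^2-\Gamma/2$ and $\partial_0\Gamma=-2V\Gamma$. The top-weight parts of $U/c$ and $U_s/c$ are
$$
(\eta-1)V^2-\tfrac12\Gamma,\qquad 2\eta(\eta-1)V^3+(2-\eta)V\Gamma .
$$
Hence the top-weight part of $G$ is $G_0=cV^4p(\Gamma/V^2)$, where
$$
p(z)=\tfrac12(\eta-1)z^2-(2\eta^2-2\eta+3)z+2\eta^2(\eta-1).
$$
This quadratic has discriminant $3(4\eta^2-4\eta+3)>0$. Also $p(0)\ne0$ and $p(2\eta+2)=-4(\eta+2)\ne0$.

Every zero of $G_0$ other than the origin has $V\ne0$ and $\Gamma=zV^2$ with $p(z)=0$. At such a point,
$$
\partial_0G_0=c\,p'(z)\,z\,(z-2\eta-2)\,V^5\ne0 .
$$
So $\partial_0G_0$ is the top-weight part of $\widehat G$, and it is coprime to $G_0$. Therefore $G$ and $\widehat G$ are coprime over $\mathbb C(s)$, and their common zeros are algebraic over $\mathbb C(s)$.

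*Step 7: behaviour at infinity.* By Step 6, $V_\tau=0$ and $\rho\Gamma_\tau=0$. So (A.4) shows that $U$ is constant and that $\rho U\Gamma=0$. Expand in Puiseux series in $1/s$.

If $\rho\Gamma=0$, then (A.5) forces $V$ to have leading order $s^{1/2}$. By (A.4), $U$ has leading order $s^{3/2}$ if $m'\ne0$, and leading order $s$ if $m'=0$. So $U$ is not constant.

If $\rho\Gamma\ne0$, then $U=0$ and $V=-\Gamma_s/(2\Gamma)=O(1/s)$. By (A.5), $\Gamma\sim S/(2\rho)$, and hence $V\sim-1/(2s)$. The leading term of $U$ is then $-3m'/2$ if $m'\ne0$, is $-m/(2s)$ if $m$ is a nonzero constant, and is $c/(4s^2)$ if $m=0$. So $U\ne0$.

Both cases are contradictory, which proves the proposition. ∎
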